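\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Shat}{\hat{S}}
\newcommand{\SNI}{\hat{S}_{\mathrm{NI}}}
\newcommand{\OPTNI}{\mathrm{OPT}_{\mathrm{NI}}}
\newcommand{\Tset}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PNI}{\textup{3-PhTP-NI}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Three-phase transportation with non-idle phases:\\ a short proof by two-list elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
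In the three-phase time minimization transportation problem with non-idle phases, each link belongs to one of three phases, each phase has to ship at least one unit, and the three bottleneck times are added. Kamalahasan, Paladugu and Khurana proved that the problem is strongly polynomial by fixing a witness link in two phases and running a capped binary search for the time of the third. We give a shorter proof. The witness pairs are listed by increasing total time and the Phase-3 times by decreasing value. One ordinary transportation problem then shows which of the two leading entries can be deleted. The argument needs no binary search, incumbent cap, pruning rules or residual graph, and it gives the same running time. It also lowers the worst-case number of auxiliary problems for $m$ origins and $n$ terminals from $O((mn)^2\log(mn))$ to fewer than $(mn)^2/9+mn$. The proof applies to any fixed number of phases.
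\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A time minimization transportation problem asks for a shipping plan whose slowest used link is as fast as possible. Its study goes back to Hammer~\cite{Hammer1969} and to Garfinkel and Rao~\cite{Garfinkel1971}. In hierarchical versions the links fall into groups that operate in turn, and the durations of the groups are added. Two groups were treated by Sonia and Puri~\cite{Sonia2004} and by Sharma et al.~\cite{Sharma2015}, and three groups, called phases, by Jain, Dahiya and Verma~\cite{Jain2021}. Sums of bottlenecks have also been studied for matchings~\cite{RicheyPunnen1992,Friemel2026} and for waves of prescribed volume~\cite{Paladugu2026}.

The model of~\cite{Jain2021} lets a phase ship nothing. Kaur, Dahiya and Verma~\cite{Kaur2026} exclude this in a bi-objective problem with two phases. Kamalahasan, Paladugu and Khurana~\cite{KPK2026} exclude it for three phases and call the resulting problem \PNI. Their main result (Theorems~1--3 of~\cite{KPK2026}) expresses the optimum as a minimum over two \emph{witness} links and one Phase-3 time, and computes an optimal plan in $O((mn)^3(m+n)\log(mn))$ time. The computation solves at most $(mn)^2(1+\lceil\log_2\gamma\rceil)/9$ flow problems, called \emph{probes}, where $\gamma$ counts the distinct Phase-3 times.

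This paper proves that result by a shorter route. Test the cheapest remaining witness pair against the largest remaining Phase-3 time. If the test fails, the pair can be deleted, because it fails for smaller times as well. If the test succeeds, the time can be deleted, because no remaining pair gives a smaller total with it. This one step accounts for both the correctness and the complexity of the method. The paper contributes the following.
\begin{enumerate}
\item \emph{A shorter proof} (the main result). The two-witness formula, an exact algorithm and the running time of~\cite{KPK2026} are derived from one lemma and the deletion step (Theorems~\ref{thm:formula}--\ref{thm:complexity}). The only outside tool is an algorithm for the classical linear transportation problem.
\item \emph{Fewer probes.} The factor $1+\lceil\log_2\gamma\rceil$ in the number of probes is replaced by the additive term $\gamma-1$ (Theorem~\ref{thm:complexity}).
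\item \emph{More phases.} The same argument covers every fixed number of phases (Proposition~\ref{prop:p}).
\end{enumerate}

The closest earlier work is~\cite{KPK2026}, which contains the only other proof known to us. The witnesses, the formula of Theorem~\ref{thm:formula} and, up to an additive constant, the costs used in Lemma~\ref{lem:probe} are due to its authors; we reprove everything that we use. Scanning two sorted lists in opposite directions is also an old device, familiar as saddleback search~\cite{Gries1981} and related to the double-threshold method for balanced optimization~\cite{Martello1984}. What we add is the observation that whole witness pairs, ordered by total time, can serve as one of the two lists, although feasibility is not monotone along that list.

Section~\ref{sec:model} fixes the notation, Section~\ref{sec:algorithm} describes the algorithm, and Section~\ref{sec:theory} analyzes it. Section~\ref{sec:example} works through an instance, Section~\ref{sec:discussion} compares the two proofs, and Section~\ref{sec:conclusions} sums up.

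\section{Problem formulation}\label{sec:model}

\subsection{Data and notation}

Our notation follows~\cite{KPK2026}. The availabilities $a_1,\dots,a_m$ and the requirements $b_1,\dots,b_n$ are positive integers with common total $Q$. Each of the $mn$ links $\ell=(i,j)$ has a time $t_\ell>0$ and lies in exactly one of three non-empty sets $P_1,P_2,P_3$. Let $\Tset_3=\{t_\ell:\ell\in P_3\}$ and $\gamma=|\Tset_3|$. The matrix that ships one unit on $\ell$ and nothing else is denoted by $\ind_\ell$.

\subsection{The model}

Let $\Shat$ be the finite set of non-negative integer matrices $X=(x_\ell)$ with row sums $a_i$ and column sums $b_j$. The flow of Phase-$k$ is $F_k(X)=\sum_{\ell\in P_k}x_\ell$, and the \emph{non-idle} solutions form the set
\[
\SNI=\{X\in\Shat:\ F_k(X)\ge1\text{ for }k=1,2,3\}.
\]
For $X\in\SNI$ put
\[
T_k(X)=\max\{t_\ell:\ell\in P_k,\ x_\ell\ge1\},\qquad z(X)=T_1(X)+T_2(X)+T_3(X).
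\]
Problem \PNI{} asks for $\OPTNI=\min\{z(X):X\in\SNI\}$ and for a solution attaining it. Throughout, $\min\emptyset=+\infty$. Renumbering the phases does not change the problem, so in Theorem~\ref{thm:complexity} we take $P_3$ to be a largest phase.

\section{The two-list algorithm}\label{sec:algorithm}

\subsection{Witnesses and the auxiliary problem}

\begin{definition}\label{def:witness}
A \emph{pair} is an element $w=(w_1,w_2)$ of $P_1\times P_2$, and its total time is $s(w)=t_{w_1}+t_{w_2}$. It is a \emph{witness pair} of $X\in\SNI$ if $x_{w_k}\ge1$ and $t_{w_k}=T_k(X)$ for $k=1,2$. For $\theta\in\Tset_3$ let
\[
\Shat(w,\theta)=\{X\in\SNI:\ w\text{ is a witness pair of }X,\ T_3(X)\le\theta\}.
\]
A \emph{probe} at $(w,\theta)$ returns an element of $\Shat(w,\theta)$ or reports that there is none.
\end{definition}

Every non-idle solution has a witness pair: take a slowest used link of $P_1$ and one of $P_2$. By definition,
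\begin{equation}\label{eq:value}
z(X)=s(w)+T_3(X)\le s(w)+\theta\qquad\text{for all }X\in\Shat(w,\theta).
\end{equation}

\subsection{Evaluating a probe}

\begin{lemma}\label{lem:probe}
A probe can be carried out by solving at most one $m\times n$ linear transportation problem in integers.
\end{lemma}

\begin{proof}
Let $L$ consist of the links of $P_1$, $P_2$ and $P_3$ with times at most $t_{w_1}$, $t_{w_2}$ and $\theta$, respectively. Define $c(X)=\sum_\ell c_\ell x_\ell$, where
\[
c_\ell=\begin{cases}0,&\ell\in L\cap P_3,\\ 1,&\ell\in L\setminus P_3,\\ Q,&\ell\notin L.\end{cases}
\]
Consider the matrices $X\in\Shat$ with $x_{w_1},x_{w_2}\ge1$. Among them, $\Shat(w,\theta)$ consists of those that vanish outside $L$ and have $F_3(X)\ge1$. If $X$ uses a link outside $L$, then $c(X)\ge Q$, and otherwise $c(X)=Q-F_3(X)$. Thus $X\in\Shat(w,\theta)$ exactly when $c(X)<Q$, and it is enough to minimize $c$ over these matrices.

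Write $X=X'+\ind_{w_1}+\ind_{w_2}$. Then $c(X)=c(X')+2$, and $X'$ ranges over the non-negative integer matrices whose margins are $a,b$ less those of $\ind_{w_1}+\ind_{w_2}$. If one of these reduced margins is negative, there is no such matrix. Otherwise minimizing $c(X')$ is a balanced transportation problem.
\end{proof}

The same substitution shows that $\Shat(w,\theta)\ne\emptyset$ if and only if some non-negative integer $X'$ with the reduced margins vanishes outside $L$ and has $F_3(X')\ge1$. This is the condition called $\Pi(w_1,w_2,\theta)$ in~\cite{KPK2026}.

\subsection{The algorithm}

Algorithm~\ref{alg:two} keeps two lists and probes only their first entries. Ties in the sorting are broken arbitrarily.

\begin{algorithm}[H]
\caption{Two-list algorithm for \PNI}\label{alg:two}
\begin{algorithmic}[1]
\State List the pairs by non-decreasing $s(w)$, and list $\Tset_3$ in decreasing order.
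\While{both lists are non-empty}
  \State Probe at $(w,\theta)$, where $w$ and $\theta$ are the first entries of the lists.
  \State \textbf{if} a solution is found \textbf{then} record it and delete $\theta$ \textbf{else} delete $w$.
\EndWhile
\State \Return a recorded solution of least value $z$, or ``$\SNI=\emptyset$'' if none was recorded.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Correctness}

\begin{theorem}[Two-witness formula]\label{thm:formula}
We have
\begin{equation}\label{eq:formula}
\OPTNI=\min\{s(w)+\theta:\ w\in P_1\times P_2,\ \theta\in\Tset_3,\ \Shat(w,\theta)\neq\emptyset\},
\end{equation}
and $\SNI\ne\emptyset$ exactly when $\Shat(w,\max\Tset_3)\ne\emptyset$ for some pair $w$.
\end{theorem}

\begin{proof}
By~\eqref{eq:value}, each term of the minimum is at least $\OPTNI$. A solution $Y\in\SNI$ with witness pair $w$ lies in $\Shat(w,T_3(Y))$, so $z(Y)$ is one of the terms. It also lies in the subset $\Shat(w,\max\Tset_3)$ of $\SNI$, which gives the second claim.
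\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
Algorithm~\ref{alg:two} returns an optimal solution of \PNI{} if one exists, and otherwise reports $\SNI=\emptyset$.
\end{theorem}

\begin{proof}
All recorded solutions are non-idle. It therefore suffices to show that, for every $Y\in\SNI$, some recorded $X$ has $z(X)\le z(Y)$.

Let $w^*$ be a witness pair of $Y$ and let $\theta^*=T_3(Y)$. Entries are deleted until a list is empty, so there is a first step that deletes $w^*$ or $\theta^*$. Both are still listed when that step probes at $(w,\theta)$; hence
\[
s(w)\le s(w^*)\qquad\text{and}\qquad\theta\ge\theta^*.
\]
The deleted entry is not $w^*$, because $\Shat(w^*,\theta)$ contains $Y$. So it is $\theta^*$, and the step records some $X\in\Shat(w,\theta^*)$. By~\eqref{eq:value}, $z(X)\le s(w)+\theta^*\le s(w^*)+\theta^*=z(Y)$.
\end{proof}

\subsection{Complexity}

We use the following result of Kleinschmidt and Schannath~\cite{KS1995}: a linear transportation problem with $m\ge n$ and $E$ permitted links can be solved in strongly polynomial time $O(m\log m\,(E+n\log n))$. For integer margins the solution may be taken integral.\footnote{Basic solutions are integral, and any optimum can be made basic in $O(mn(m+n))$ time. Insert its positive links one by one into a forest. Whenever a cycle closes, shift flow around it in a direction that does not raise the cost until a link empties, and drop the empty links.} With $E=mn$, and with rows and columns exchanged if $m<n$, a probe therefore takes $O(mn(m+n)\log(mn))$ time.

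\begin{theorem}[Complexity]\label{thm:complexity}
Let $P_3$ be a largest phase. Algorithm~\ref{alg:two} makes at most
\begin{equation}\label{eq:count}
|P_1||P_2|+\gamma-1\ \le\ (mn)^2/9+mn-3
\end{equation}
probes and runs in strongly polynomial time $O\big((mn)^3(m+n)\log(mn)\big)$.
\end{theorem}

\begin{proof}
Each probe deletes one of the $|P_1||P_2|+\gamma$ entries, and at least one entry is left at the end. The inequality follows from $|P_1|+|P_2|\le2mn/3$ and $\gamma\le mn-2$. Sorting takes $O((mn)^2\log(mn))$ time and evaluating a recorded solution takes $O(mn)$, so the bound for the probes dominates. Outside the probes, only sums of at most three times are formed and compared.
\end{proof}

This completes the proof of the main result. The next two remarks are not used in it. They account for the other bounds listed in Theorem~3 of~\cite{KPK2026}.

\begin{remark}[Probe counts]\label{rem:counts}
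The bounds of~\cite{KPK2026} in terms of $mn$ are $B(1+\lceil\log_2\gamma\rceil)$, where $B$ is $(mn)^2/9$ or $\lfloor\frac{mn-1}2\rfloor\lceil\frac{mn-1}2\rceil$. In both cases $|P_1||P_2|\le B$ and $mn-3\le B$. For the first value this follows from the proof above and from $x^2-9x+27>0$; the second value is the largest product of two positive integers with sum at most $mn-1$. So Algorithm~\ref{alg:two} makes at most $B$ probes if $\gamma=1$ and at most $2B$ otherwise, and it meets both bounds.

The instance-dependent count of~\cite{KPK2026} comes from evaluating~\eqref{eq:formula} one pair at a time. For each $w$, probe at the largest $\theta$, if any, for which $s(w)+\theta$ beats the best value so far. On success, bisect for the least $\theta$ with $\Shat(w,\theta)\neq\emptyset$; this is valid because these sets grow with $\theta$. If $e$ pairs are probed and $I$ of them succeed, there are at most $e+I\lceil\log_2\gamma\rceil\le|P_1||P_2|(1+\lceil\log_2\gamma\rceil)$ probes. For integer times each success after the first lowers the best value by at least one, so $I\le1+\sum_k(\max_{P_k}t_\ell-\min_{P_k}t_\ell)$. The product bound is below $|P_1||P_2|+\gamma-1$ only when $|P_1||P_2|\lceil\log_2\gamma\rceil<\gamma-1$, and then both are less than $2mn$.
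\end{remark}

\begin{remark}[A faster probe]\label{rem:flow}
The maximum flow test of~\cite[Lemma~3]{KPK2026} may replace Lemma~\ref{lem:probe}. We include a proof. One maximum flow finds an integer $X^0\ge0$ with the reduced margins and with support in $L$, or shows that there is none. Only the case in which $X^0$ exists and $F_3(X^0)=0$ needs more work. Form the digraph with a forward arc for each link of $L$ and a backward arc for each link used by $X^0$. If $X'$ is another such matrix, then $X'-X^0$ defines a non-negative circulation in this digraph, so every Phase-3 link used by $X'$ lies on a directed cycle. Conversely, pushing one unit around a simple directed cycle through a Phase-3 link gives such an $X'$ with $F_3(X')\ge1$.

Strongly connected components, and hence such a cycle, are found in linear time~\cite{Tarjan1972}, and a maximum flow on $V$ nodes and $E$ arcs takes $O(VE)$ time~\cite{Orlin2013}. A probe then costs $O(mn(m+n))$, and Algorithm~\ref{alg:two} runs in $O((mn)^3(m+n))$ time. This improves the bound of~\cite{KPK2026} by a factor $\log(mn)$.
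\end{remark}

\subsection{More than three phases, or fewer}

Define the problem with non-empty phases $P_1,\dots,P_p$ in the same way. Let $P_p$ be a largest phase and let $\gamma_p$ be its number of distinct times.

\begin{proposition}\label{prop:p}
For $p\ge2$ the non-idle $p$-phase problem is solved with at most $\prod_{k<p}|P_k|+\gamma_p-1<(mn/p)^{p-1}+mn$ probes. It is therefore strongly polynomial for fixed $p$.
\end{proposition}

\begin{proof}
Replace pairs by tuples $w\in P_1\times\dots\times P_{p-1}$ with $s(w)=\sum_{k<p}t_{w_k}$, and Phase-3 by Phase-$p$. Lemma~\ref{lem:probe} holds with $X=X'+\sum_{k<p}\ind_{w_k}$ and $c(X)=c(X')+p-1$. Relation~\eqref{eq:value}, the proof of Theorem~\ref{thm:correct} and the count of deletions are unchanged. The sizes $|P_k|$, $k<p$, have mean at most $mn/p$, so their product is at most $(mn/p)^{p-1}$.
\end{proof}

\section{Numerical illustration}\label{sec:example}

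We take the instance of~\cite[Section~5.2]{KPK2026}, in which $a=(2,5)$, $b=(3,2,2)$, $Q=7$ and
\[
t=\begin{pmatrix}9&\mathbf{4}&\underline{7}\\ \underline{6}&\mathbf{2}&5\end{pmatrix}.
\]
Underlining marks $P_1$, bold type marks $P_2$, and the other two links form $P_3$. The four pairs have total times $8,9,10,11$, and the list of Phase-3 times is $9,5$.

\begin{table}[htbp]
\centering
\caption{The four steps of Algorithm~\ref{alg:two}. A probe succeeds when the least cost is below $Q=7$.}\label{tab:run}
\begin{tabular}{lccccc}
\toprule
Pair $w$ & $s(w)$ & $\theta$ & Least $c(X)$ & Recorded $(T_1,T_2,T_3)$ & Deleted\\
\midrule
$((2,1),(2,2))$ & 8 & 9 & 3 & $(6,2,9)$ & $\theta$\\
$((2,1),(2,2))$ & 8 & 5 & 17 & -- & $w$\\
$((1,3),(2,2))$ & 9 & 5 & 7 & -- & $w$\\
$((2,1),(1,2))$ & 10 & 5 & 5 & $(6,4,5)$ & $\theta$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:run} shows the run. The second probe fails because origin~1 has no link in $L$. The third fails because origin~1 must fill terminal~3, which leaves Phase-3 idle. The fourth records $x_{12}=2$, $x_{21}=3$, $x_{23}=2$ and exhausts the list of times. Hence $\OPTNI=15$, the value found in~\cite{KPK2026}.

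\section{Discussion}\label{sec:discussion}

\subsection{Relation to the proof of Kamalahasan et al.}

Theorem~\ref{thm:formula} and Lemma~\ref{lem:probe} are condensed forms of Theorem~1 and Lemma~2 of~\cite{KPK2026}. The two proofs differ in how they pass from the formula to an algorithm. In~\cite{KPK2026} every pair has its own search, inside two nested loops. The analysis covers two pruning rules, the incumbent cap, a binary search invariant and the number of improving pairs, and the stated running time rests on a second probe lemma about strongly connected components. Here all pairs share one descending list of Phase-3 times, and the analysis looks at a single step of the run. The logarithmic factor saved in this way pays for the slower and more elementary probe, so the second lemma is no longer needed.

Forcing flow on a witness destroys monotonicity in the pairs. For an example adapted from~\cite[Proposition~2]{KPK2026}, let $a=b=(1,2)$, $P_1=\{(1,2)\}$, $P_2=\{(1,1),(2,2)\}$ and $P_3=\{(2,1)\}$, with $t_{22}<t_{11}$. The pair $((1,2),(2,2))$ passes its probe, while the later pair $((1,2),(1,1))$ fails because $a_1=1$. The proof of Theorem~\ref{thm:correct} is unaffected. It uses the order of the pairs only to compare objective values, and the order of the times only to infer feasibility.

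\subsection{Limitations and extensions}

Our comparison concerns proofs and worst-case bounds, and we have run no experiments. The pruning in~\cite{KPK2026} can keep the actual number of probes well below either bound. For Example~1 of~\cite{Jain2021}, where $|P_1||P_2|=240$ and $\gamma=13$, the guarantee drops from 1,200 probes to 252, but the run reported in~\cite{KPK2026} needed only 180. An implementation of Algorithm~\ref{alg:two} may likewise stop once $s(w)+\min\Tset_3$ reaches the best recorded value, since by~\eqref{eq:value} no later record can be better. The hardness results of~\cite{KPK2026} for an unbounded number of phases are separate from its main result and are not reproved here.

\section{Conclusions}\label{sec:conclusions}

Once the witness pairs are sorted by total time, each probe removes a pair or a Phase-3 time for good. This yields a short proof that \PNI{} is strongly polynomial, with the running time of~\cite{KPK2026} and at most $|P_1||P_2|+\gamma-1$ ordinary transportation problems. The same reasoning handles any fixed number of phases.

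\begin{thebibliography}{99}

\bibitem{Hammer1969}
P.L. Hammer, Time-minimizing transportation problems, Naval Res. Logist. Quart. 16 (1969) 345--357.

\bibitem{Garfinkel1971}
R.S. Garfinkel, M.R. Rao, The bottleneck transportation problem, Naval Res. Logist. Quart. 18 (1971) 465--472.

\bibitem{Sonia2004}
Sonia, M.C. Puri, Two level hierarchical time minimizing transportation problem, TOP 12 (2004) 301--330.

\bibitem{Sharma2015}
A. Sharma, V. Verma, P. Kaur, K. Dahiya, An iterative algorithm for two level hierarchical time minimization transportation problem, European J. Oper. Res. 246 (2015) 700--707.

\bibitem{Jain2021}
E. Jain, K. Dahiya, V. Verma, Three-phase time minimization transportation problem, Eng. Optim. 53 (2021) 461--473.

\bibitem{RicheyPunnen1992}
M.B. Richey, A.P. Punnen, Minimum perfect bipartite matchings and spanning trees under categorization, Discrete Appl. Math. 39 (1992) 147--153.

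\bibitem{Friemel2026}
J. Friemel, T. Hoitz, P. Keldenich, A. Schmidt, Matching with multiple bottlenecks: parameterized complexity and approximation, arXiv:2610.06111 (2026).

\bibitem{Paladugu2026}
R. Paladugu, A. Khurana, When waves compete: complexity and the price of decoupling in multi-wave bottleneck transportation, arXiv:2612.05064 (2026).

\bibitem{Kaur2026}
P. Kaur, K. Dahiya, V. Verma, Bi-objective two phase transportation problem, arXiv:2609.03671 (2026).

\bibitem{KPK2026}
S. Kamalahasan, R. Paladugu, A. Khurana, Three-phase time minimization transportation problem with non-idle phases: a polynomial two-witness algorithm, arXiv preprint (November 2026).

\bibitem{Gries1981}
D. Gries, The Science of Programming, Springer, New York, 1981.

\bibitem{Martello1984}
S. Martello, W.R. Pulleyblank, P. Toth, D. de Werra, Balanced optimization problems, Oper. Res. Lett. 3 (1984) 275--278.

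\bibitem{KS1995}
P. Kleinschmidt, H. Schannath, A strongly polynomial algorithm for the transportation problem, Math. Program. 68 (1995) 1--13.

\bibitem{Tarjan1972}
R.E. Tarjan, Depth-first search and linear graph algorithms, SIAM J. Comput. 1 (1972) 146--160.

\bibitem{Orlin2013}
J.B. Orlin, Max flows in $O(nm)$ time, or better, in: Proc. 45th ACM Symposium on Theory of Computing, 2013, pp. 765--774.

\end{thebibliography}

\end{document}
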